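\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Tight Scalability--Finality Trade-off for Black-Box Block Verification under an Adaptive Dishonest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ showed that a scalable blockchain with fast finality cannot have each block verified by a constant fraction of its nodes, and they left the best trade-off between scalability and finality-duration open. We determine this trade-off when full verification is replaced by the guarantee it provides: every honest node learns which blocks are valid, even if most nodes are corrupt.

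Our model has $m$ nodes, synchronous broadcast, a random beacon, and a sufficiently large constant number of black-box verifications per node per round. A full-information adaptive adversary may corrupt all but a fixed fraction $\gamma<1/2$ of the nodes, where $1/\gamma$ is not an integer. Each corruption takes $D\ge1$ rounds. For error probability $1/\mathrm{poly}(m)$, the largest throughput with finality-duration $T$ is $\Theta((m/\log m)^{\theta})$, where
\[
\theta=1-\frac{L-d}{L-1}\Big(1-\frac1{L-d+1}\Big)^{T-d},\qquad L=\lfloor1/\gamma\rfloor,\quad d=\min\{D,T,L\}.
\]
In particular, optimal throughput takes $\Theta(\log\log m)$ rounds if $D<L$, and constantly many if $D\ge L$. For $D=1$ we also determine the dependence on the verification capacity. For $D\ge2$ we reach optimal throughput in $O(\log\log m)$ rounds without a beacon or cryptography.
\end{abstract}

\section{Introduction}

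A blockchain lets parties who distrust each other maintain a common ledger. In the classical design every node verifies every block, so no coalition, however large, can make an honest node accept an invalid one. The price is that the whole network processes no more blocks than a single node can.

Sharding removes this bottleneck by giving each block to a small committee~\cite{elastico,omniledger}, whose vote is trusted because most of its members are assumed honest. This weakens the guarantee. Even without an attacker, rational nodes may approve blocks without checking them~\cite{dilemma}, so the nodes that really verify can be a minority. An attacker can also watch which nodes do the important work and then target them.

Chen, Xu, Gao, Sunny, Kasichainula and Shi~\cite{chen} described this tension through three properties: verification, scalability and finality-duration. They proved that no scalable system with constant finality-duration can have every block verified by a constant fraction of the nodes. They also proposed a non-linear blockchain with throughput $s$ and finality-duration $O(s\log s)$, and left open whether a better trade-off exists.

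If a node can verify only $Q$ blocks per round, then literal full verification limits the long-run throughput to $Q$, whatever the delay. But a node does not need to verify a block in order to know whether it is valid. We therefore ask the question in the following form. \emph{How many blocks per round can a system handle if every honest node must know the validity of each block within $T$ rounds, even when a majority of the nodes is corrupted adaptively?}

\para{Our contributions.}
We answer this question up to constant factors, in a synchronous model with broadcast, a random beacon and black-box verification. Let $\gamma<1/2$ be the honest fraction of the $m$ nodes, with $1/\gamma$ not an integer, and let $L=\lfloor1/\gamma\rfloor$. The adversary sees the whole past and needs $D$ rounds to take over a node. Let $M=m/\ln(1/\epsilon)$, where $\epsilon\in[e^{-m},1/m]$ is the error probability. For every fixed $Q\ge4L$, Theorems~\ref{thm:imp} and~\ref{thm:main} show that the largest throughput is $\Theta(M^\theta)$, where
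\begin{equation}\label{eq:theta}
\theta=\theta(T,D)=1-\frac{L-d}{L-1}\Big(1-\frac1{L-d+1}\Big)^{T-d},\qquad d=\min\{D,T,L\}.
\end{equation}
The constants depend only on $\gamma$ and $Q$, so $T$ may grow with $m$. Table~\ref{tab} gives an example. The formula has three consequences.
\begin{enumerate}
\item[(i)] Two rounds already give throughput $\Omega(M^{1/L})$. Scalability and constant finality-duration are thus compatible with security against an adaptive majority.
\item[(ii)] If $D<L$, then no constant finality-duration gives the optimal throughput $\Theta(M)$. The number of rounds that is necessary and sufficient is
\[
\frac{\ln\ln M}{\ln\big(1+\frac1{L-D}\big)}+O(1).
\]
\item[(iii)] The speed of corruption has a sharp threshold. Optimal throughput and constant finality-duration can be had together if and only if $D\ge L$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
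 & $T=1$ & $T=2$ & $T=3$ & $T=4$ & $T=5$\\\hline
$D=1$ & $0$ & $1/3$ & $5/9$ & $19/27$ & $65/81$\\
$D=2$ & $0$ & $1/2$ & $3/4$ & $7/8$ & $15/16$\\
$D\ge3$ & $0$ & $1/2$ & $1$ & $1$ & $1$
\end{tabular}
\caption{The exponent $\theta$ when $30\%$ of the nodes are honest.}\label{tab}
\end{table}

For the fastest adversary, $D=1$, we also let the verification capacity vary. For all $Q\ge2L^2$ the largest throughput is
\[
\Theta\Big(Q\cdot\min\Big\{M,\ (MQ^{L-1})^{1-(1-1/L)^{T-1}}\Big\}\Big),
\]
with constants depending only on $\gamma$, and point-to-point channels can replace broadcast (Theorems~\ref{thm:imp} and~\ref{thm:capacity}). Chen et al.\ object that sharding relies on perfect shared randomness. For $D\ge2$, private coins and broadcast suffice for throughput $\Omega(M^{\theta(T,D-1)})$ (Theorem~\ref{thm:nobeacon}).

We remark that, like the counting argument of~\cite{chen}, our results treat a verification as an indivisible unit of work. They do not cover systems with succinct validity proofs. We take the ordering and availability of blocks as given, and we do not charge for communication or other computation.

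\section{Related Work}

Elastico~\cite{elastico} and OmniLedger~\cite{omniledger} scale by sampling committees in which honest nodes dominate. Delayed corruption is a standard assumption for such systems; see Pass and Shi~\cite{hybrid}. Free2Shard~\cite{free2shard} and ELVES~\cite{elves} treat adaptive adversaries that control a minority. Fraud proofs~\cite{fraud} protect against a dishonest majority, but every false accusation costs work to refute. Dave~\cite{dave} resolves competing claims before a trusted referee with a delay logarithmic in their number. Supervised distributed computing~\cite{supervised} tolerates an adversarial majority when checking a result is cheap. In our problem, checking is the scarce resource.

The closest work is on the Download problem in the data retrieval model~\cite{dr1,dr2}, where $m$ peers must learn $n$ bits while making few queries to a trusted source. For any constant honest fraction, Augustine et al.~\cite{dr2} give a two-round protocol with $\tilde O(n/m+\sqrt n)$ queries per peer. They reach $\tilde O(n/m)$ expected queries in $O(\log n)$ rounds, and the same bound in the worst case in $O(\log^2n)$ rounds with broadcast. Their round lower bound concerns one-round protocols. Their model has no beacon and lets the adversary choose a new faulty set in every round. We show that with permanent corruptions, either a beacon, or broadcast and a corruption delay of two rounds, brings the number of rounds down to $O(\log\log m)$. Our lower bounds cover every number of rounds.

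\subsection{Origins of the Techniques}
Discarding reports with little support and separating the remaining ones by queries is the sifting method of~\cite{dr2}. Meister and Valiant~\cite{mv} use reports on tuples of items to recover most labels from a mostly adversarial crowd. Our scheme of testing all tuples within groups of growing size follows Valiant's parallel algorithm for the maximum~\cite{valiant}. We also use an observation of Bondy~\cite{bondy} and Feige's lightest-bin idea~\cite{feige}. Change of measure is a standard tool for lower bounds, as are hidden random sets that are revealed one level per round~\cite{kuw}. The dependence on $D$ comes from the allowances of Section~\ref{sec:imp} and from combining groups with queues in Section~\ref{sec:con}.

\section{The Abstract Model}

There are $m$ nodes, which operate in synchronous rounds $0,1,2,\dots$.
\begin{itemize}
\item \emph{Blocks.} At the start of each round $t\ge1$, an ordered \emph{batch} of $s$ blocks appears. Block $a$ has a fixed bit $x_a$, which is $0$ if it is valid and $1$ otherwise. The vector $x$ is arbitrary and initially unknown to the honest nodes.
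\item \emph{Verification.} To verify, or \emph{query}, a block $a$ that has appeared is to read $x_a$. In each round a node makes at most $Q$ queries, possibly adaptively.
\item \emph{Communication.} Each round starts with a fresh public random string, the \emph{beacon}. Nodes also have private coins. After its queries each node posts a message, and by the end of the round all nodes see the same posts and their authors.
\item \emph{Corruption.} The adversary knows $x$ and everything that has happened so far, but no future randomness. It may corrupt nodes before the system starts. During any round $t$ it may \emph{order} further corruptions, which take effect at the start of round $t+D$. Here $D\in\{1,2,\dots,\infty\}$. At most $(1-\gamma)m$ nodes are ever corrupted or ordered corrupted. A node is \emph{honest} until its corruption takes effect, and behaves arbitrarily afterwards.
\end{itemize}
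A rational node that skips its verifications is counted as corrupt.

\begin{defn}[Throughput and finality-duration]
The throughput of a system is $s$. The system has finality-duration $T$ if, for every $t\ge1$, each honest node outputs a bit for each block of batch $t$ by the end of round $t+T-1$.
\end{defn}

\begin{defn}[Security]
A system is $\epsilon$-secure if, for every $x$, every adversary and every batch, with probability at least $1-\epsilon$ all outputs of honest nodes for that batch agree with $x$.
\end{defn}

Throughout, $\gamma$ is fixed with $\frac1{L+1}<\gamma<\frac1L$ for an integer $L\ge2$, the number $m$ is sufficiently large in terms of $\gamma$, and $e^{-m}\le\epsilon\le1/m$. We write $\lambda=\ln(1/\epsilon)$ and $M=m/\lambda\ge1$. Implied constants depend only on $\gamma$, except in $O_Q(\cdot)$, where they may also depend on $Q$.

Both the lower bound and the construction use the following numbers, for $1\le u\le T$:
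\begin{equation}\label{eq:k}
w_u=\min\{D,L,T-u+1\},\qquad k_u=L+1-w_u,\qquad \delta_u=\prod_{v=u}^{T-1}\Big(1-\frac1{k_v}\Big).
\end{equation}
Think of $w_u$ as the number of useful rounds left to a node that starts working on a batch in the batch's $u$-th round. In $\delta_1$, the last $d-1$ factors telescope to $(L-d)/(L-1)$, and each of the other $T-d$ factors equals $1-1/(L-d+1)$. Hence $\theta=1-\delta_1$.

\section{Impossibility Result}\label{sec:imp}

\begin{theorem}\label{thm:imp}
For every $Q\ge1$, the throughput of an $\epsilon$-secure system with finality-duration $T$ satisfies:
\begin{enumerate}
\item[(a)] $s=O(QM)$;
\item[(b)] $s=O_Q(M^{\theta})$;
\item[(c)] $s=O\big(Q\min\{M,(MQ^{L-1})^{\theta}\}\big)$ if $D=1$.
\end{enumerate}
\end{theorem}

The proof hides one block among a shrinking set of decoys. Since $L\gamma<1$, the adversary can make $L$ different behaviors of a node equally likely: finding nothing wrong, or finding any one of $L-1$ blocks invalid. It has to ration these $L-1$ alternatives over the rounds that pass before it can silence the node.

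\para{Attacks.}
Put $\rho=(\gamma+1/L)/2$, $\sigma=1-L\rho>0$ and $\eta=(\rho-\gamma)/2$. An \emph{attack} runs for a fixed number of rounds. It draws a \emph{target} block $i^*$, whose output is due within these rounds, and for each round a \emph{live set} of blocks containing $i^*$. It also gives each node $j\ne1$ an independent \emph{label}. The label is $\mathsf h,1,\dots,L-1$ with probability $\rho$ each, and $0$ with probability $\sigma$. Node $1$ has label $\mathsf h$. The labels, the choice of target and live sets, and the randomness $\omega$ of the system are mutually independent.

Nodes with a label other than $\mathsf h$ are corrupt from the start. They run the honest program, but the adversary supplies the answers to their queries.

A node is \emph{quiet} while all answers it has received are $0$. A \emph{touch} is a query by a quiet node $j\ne1$ to a currently live block that it has not queried before. The attack gives each such node an \emph{allowance} in $\{0,\dots,L-1\}$, and may also \emph{halt} it, corrupting it if necessary. Both decisions depend only on the round and on the node's own touches. A touch is \emph{counted} if the node has fewer earlier counted touches than its current allowance. Otherwise it is \emph{excess}. Let $N$ be the number of nodes that make an excess touch of $i^*$.

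We run the attack in two worlds.
\begin{itemize}
\item In \emph{world $0$} all blocks are valid. A node with label $c\in\{1,\dots,L-1\}$ receives the answer $1$ at its $c$-th counted touch.
\item In \emph{world $1$} only $i^*$ is invalid. A node with label $c\in\{1,\dots,L-1\}$ receives the answer $1$ at its $c$-th counted touch of a block other than $i^*$.
\end{itemize}
All other answers to quiet corrupt nodes are $0$. Once a corrupt node has received $1$ for a block $a$, it is answered as if $a$ were the only invalid block. Nodes with label $\mathsf h$ receive true answers.

For now we ignore the corruption budget. Write $\Pr_0,\Pr_1$ for probabilities in the two worlds and $\EE_0$ for expectation in world $0$. The \emph{transcript} lists all queries, answers and posts during the attack, but not the labels.

\begin{lemma}\label{lem:ratio}
Condition on $\omega$, the target and the live sets. If node $1$ does not query $i^*$ in a transcript $\tau$, then $\Pr_1(\tau)\ge\sigma^{N(\tau)}\Pr_0(\tau)$.
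\end{lemma}
\begin{proof}
Assume $\Pr_0(\tau)>0$. In either world, the answer to a query depends only on the node's label and its own queries and answers so far. By induction on time, the execution produces $\tau$ exactly when every node's label reproduces that node's answers in $\tau$. So the probability of $\tau$ is a product with one factor per node. Node $1$ contributes $1$ in both worlds. Consider another node.

Suppose it receives a $1$ in $\tau$. This first happens at a counted touch, say the $c$-th, of a block $a$. In world $0$ only label $c$ fits. In world $1$, label $\mathsf h$ fits if $a=i^*$. If $a\ne i^*$, the label that fits is the rank of this touch among the counted touches of blocks other than $i^*$. Both factors equal $\rho$.

Suppose instead that it stays quiet and makes $c\le L-1$ counted touches. In world $0$ exactly the labels $1,\dots,c$ are excluded, so the factor is $1-c\rho$. In world $1$ there are three cases. If the node never queries $i^*$, the same labels are excluded. If its touch of $i^*$ is counted, the excluded labels are $\mathsf h,1,\dots,c-1$, and the factor is again $1-c\rho$. If its touch of $i^*$ is excess, label $0$ still fits, so the factor is at least $\sigma$.
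\end{proof}

\begin{lemma}\label{lem:worlds}
Let $M\ge M_0:=1/(2\eta^2)$. Against an $\epsilon$-secure system, no attack satisfies all of
\[
\Pr\nolimits_0(\text{node $1$ queries }i^*)\le\frac1{10},\qquad
\EE_0[\text{number of halted nodes}]\le\frac{\eta m}{10},\qquad
\EE_0N\le\frac{\lambda}{20\ln(1/\sigma)}.
\]
\end{lemma}
\begin{proof}
The expected number of initially corrupt nodes is at most $(1-\gamma-2\eta)m$. By Hoeffding's inequality, their number exceeds $(1-\gamma-\eta)m$ with probability at most $e^{-2\eta^2m}\le\epsilon$. A legal adversary can follow the attack until it would exceed its budget. Hence, in either world, the probability that at most $\eta m$ nodes are halted and node $1$ errs on $i^*$ is at most $2\epsilon$.

Let $G$ be the event that node $1$ declares $i^*$ valid without querying it, at most $\eta m$ nodes are halted, and $N\le\lambda/(2\ln(1/\sigma))$. We have just seen that $\Pr_1(G)\le2\epsilon$. If the three inequalities hold, Markov's inequality gives $\Pr_0(G)\ge1-3/10-2\epsilon\ge1/2$. Lemma~\ref{lem:ratio} then gives $\Pr_1(G)\ge e^{-\lambda/2}/2=\sqrt\epsilon/2$. This is a contradiction, since $\epsilon\le1/m<1/16$.
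\end{proof}

We now choose the live sets and the allowances.

\begin{lemma}\label{lem:nested}
There is a constant $c_0=c_0(\gamma)\in(0,1)$ with the following property. Let $M\ge M_0$ and $\min\{D,T\}<L$. Let $n_1,\dots,n_T$ be positive integers, and let $\pi_1\ge\dots\ge\pi_{T-1}$ satisfy $\pi_t\ge n_{t+1}/n_t$. Suppose that each of
\[
S_1=\sum_{t=1}^T\frac Q{n_t},\qquad
S_2=\sum_{t=1}^{T-1}Q\pi_t,\qquad
S_3=\sum_{\substack{1\le u\le t<T\\ t<u+w_u}}\frac{MQ}{n_t}\,(Q\pi_u)^{k_u-1}\prod_{v=u}^{t-1}(Q\pi_v)
\]
is at most $c_0$. Then every $\epsilon$-secure system with finality-duration $T$ has $s<n_1$.
\end{lemma}
\begin{proof}
Suppose $s\ge n_1$. Since $S_2<1$, the $n_t$ are decreasing. Let $A_1$ consist of $n_1$ blocks of the first batch. For $t<T$, let $A_{t+1}$ be a uniformly random $n_{t+1}$-subset of $A_t$. Choose $i^*$ uniformly in $A_T$ and put $A_{T+1}=\{i^*\}$. The attack ends after round $T$, and the live set of round $t$ is $A_{t+1}$.

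A node whose first touch occurs in round $u$ has allowance
\[
k_u-1+(t-u)\quad\text{in round }t\ge u.
\]
If $u+D\le T$, the adversary orders its corruption in round $u$ and halts it from round $u+D$ on. Since $\min\{D,T\}<L$, we have $w_u=\min\{D,T-u+1\}$ and $k_u\ge2$. During the attack the node therefore acts only in rounds $t<u+w_u$, and its allowance is at most $k_u+w_u-2=L-1$, as required.

We work in world $0$. Let $\mathcal F_t$ be the information consisting of $\omega$, the labels and $A_1,\dots,A_t$. It determines the execution before round $t$. For each node it also determines the set of at most $Q$ blocks that the node would query in round $t$ if all answers were $0$. All touches of the node in round $t$ lie in this set.

Given $\mathcal F_t$, the target is uniform in $A_t$. Node $1$ is always quiet, so it queries $i^*$ with probability at most $S_1$. Next let $t<T$. Given $\mathcal F_t$, any $c$ specified blocks all lie in $A_{t+1}$ with probability at most $\pi_t^c$. This remains true if we also condition on another specified block being $i^*$. For each node, a union bound gives
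\begin{align}
\Pr\nolimits_0(\text{at least $c$ touches in round }t\mid\mathcal F_t)&\le(Q\pi_t)^c,\label{eq:touch}\\
\Pr\nolimits_0(\text{touches of $i^*$ and at least $c$ other blocks in round }t\mid\mathcal F_t)&\le(Q\pi_t)^c\,Q/n_t.\label{eq:target}
\end{align}
By \eqref{eq:touch}, the expected number of halted nodes is at most $mS_2$.

It remains to bound $\EE_0N$. Suppose a node makes its first touch in round $u$ and an excess touch of $i^*$ in round $t$. Let $c_v$ be its number of counted touches in round $v$. Then
\begin{equation}\label{eq:prefix}
c_u+\dots+c_v\le k_u-1+(v-u)\quad\text{for }u\le v\le t,\text{ with equality for }v=t.
\end{equation}
This forces $c_t\ge1$. Since $i^*$ is the only live block in round $T$, it follows that $t<T$. Applying \eqref{eq:touch} and \eqref{eq:target} round by round, a given choice of $u,t,c_u,\dots,c_t$ occurs with probability at most $(Q/n_t)\prod_{v=u}^t(Q\pi_v)^{c_v}$. By \eqref{eq:prefix}, counted touch number $k_u-1+j$ occurs no earlier than round $u+j$. As the $\pi_v$ are nonincreasing,
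\[
\prod_{v=u}^t(Q\pi_v)^{c_v}\le(Q\pi_u)^{k_u-1}\prod_{v=u+1}^{t}(Q\pi_v)\le(Q\pi_u)^{k_u-1}\prod_{v=u}^{t-1}(Q\pi_v).
\]
For each pair $(u,t)$ there are at most $L^L$ vectors $(c_u,\dots,c_t)$. Summing over the $m=\lambda M$ nodes gives $\EE_0N\le L^L\lambda S_3$. For small enough $c_0$, this contradicts Lemma~\ref{lem:worlds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
(a) First let $M\ge M_0$. Attack until round $2T$, with $i^*$ uniform among the $sT$ blocks of the first $T$ batches. Let every live set be $\{i^*\}$, let every allowance be $0$, and halt nobody. In world $0$ all answers are $0$, so the execution is independent of $i^*$. Each node thus queries $i^*$ with probability at most $2Q/s$, and $\EE_0N\le2Q\lambda M/s$. Lemma~\ref{lem:worlds} gives $s=O(QM)$. If $M<M_0$, apply this bound with the larger error probability $e^{-m/M_0}$, which is at most $1/m$. It gives $s=O(Q)$.

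\smallskip
For the other two parts, put $\phi_t=\delta_{t+1}-\delta_t$ for $t<T$. Suppose $\min\{D,T\}<L$, so that $2\le k_t\le L$. By \eqref{eq:k},
\begin{equation}\label{eq:phi}
\phi_t=\frac{\delta_{t+1}}{k_t}=\frac{\delta_t}{k_t-1},\qquad \delta_{t+1}\ge\Big(1+\frac1L\Big)\delta_t.
\end{equation}
Since $k_{t+1}\le k_t+1$, we also have $\phi_{t+1}=\delta_{t+1}/(k_{t+1}-1)\ge\phi_t$. Below, $B$ and $C\ge M_0$ are large constants. They depend on $\gamma$ and $Q$ in (b), and only on $\gamma$ in (c).

\smallskip
(b) If $M^{\delta_1}\le C$, the claim follows from (a). Otherwise $M>M_0$ and $\delta_1>0$, and the latter means $\min\{D,T\}<L$. Take
\[
n_t=\lceil B2^tM^{1-\delta_t}\rceil,\qquad\pi_t=4M^{-\phi_t}.
\]
The $\pi_t$ are nonincreasing, $\pi_t\ge n_{t+1}/n_t$, and $S_1\le Q/B$. By \eqref{eq:phi} we have $\phi_t\ge\delta_1t/L^2$, so $S_2\le4Q\sum_{t\ge1}C^{-t/L^2}$. In the term $(u,t)$ of $S_3$ we have $k_u+t-u\le L$ and
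\[
(k_u-1)\phi_u+\phi_u+\dots+\phi_{t-1}=\delta_u+(\delta_t-\delta_u)=\delta_t.
\]
The powers of $M$ cancel, and the term is at most $(4Q)^L/(B2^t)$. Each $t$ has at most $L$ values of $u$, so $S_3\le L(4Q)^L/B$. Lemma~\ref{lem:nested} gives $s<n_1=O_Q(M^\theta)$.

\smallskip
(c) Now $w_t=1$ and $k_t=L$ for all $t$. Let $Y=MQ^{L-1}$. If $Y^\theta\ge M/C$, the claim follows from (a). Otherwise $M>M_0$, and we take
\[
n_t=\lceil B2^tQY^{1-\delta_t}\rceil,\qquad\pi_t=4Y^{-\phi_t}.
\]
Again the $\pi_t$ are nonincreasing and $\pi_t\ge n_{t+1}/n_t$, and now $S_1\le1/B$. Put
\[
\zeta=QY^{-\delta_1/(L-1)}=(Y^\theta/M)^{1/(L-1)}<C^{-1/(L-1)}.
\]
By \eqref{eq:phi}, $\phi_t\ge\frac{\delta_1}{L-1}\big(1+\frac{t-1}L\big)$, so $S_2\le4\sum_{t\ge1}\zeta^{1+(t-1)/L}$. The sum $S_3$ has only terms with $u=t$, and each is at most
\[
\frac{M\cdot4^{L-1}Q^{L-1}Y^{-\delta_t}}{B2^tY^{1-\delta_t}}=\frac{4^{L-1}}{B2^t}.
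\]
Lemma~\ref{lem:nested} gives $s<n_1=O(QY^\theta)$.
\end{proof}

\para{Remark.} Corrupt nodes in these attacks only run the honest program on altered answers, or stop. The adversary needs to know which blocks each node has verified, and nothing else about honest nodes. As long as it has this information, the proof also applies to systems with private end-of-round messages, signatures, or any trusted setup independent of $x$. Adaptivity is used only to take at most $\eta m$ nodes offline.

\section{Attaining the Trade-off}\label{sec:con}

A random committee may well have a corrupt majority, so we cannot trust its vote. But it can disagree substantially with itself only $L-1$ times. Every other block that it verifies is determined by the blocks it verified earlier. We use this to reduce a batch to a few blocks, which all nodes then verify.

If $M$ is bounded by a constant, full verification with $s=Q$ attains all the bounds of this section. We therefore assume that $M$ is large.

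\subsection{Construction}

\para{Committees.}
In each round $t$, the beacon selects $K=\lfloor m/r\rfloor=\Theta(M)$ disjoint uniformly random committees of size $r=\lceil2\lambda/(\gamma-\frac1{L+1})^2\rceil$. Call such a committee \emph{good} if more than a fraction $1/(L+1)$ of its members remain honest through round $t+D-1$.

At least $\gamma m$ nodes have been neither corrupted nor ordered corrupted before round $t$. They remain honest through round $t+D-1$, and this set is independent of the beacon of round $t$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, a committee fails to be good with probability at most $\exp(-2r(\gamma-\frac1{L+1})^2)\le\epsilon^3$.

We describe the system for $T\le T_0:=\lfloor\frac12\log_2K\rfloor$, and treat larger $T$ at the end. At most $m^2$ committees are formed during the $T$ rounds of a batch. With probability at least $1-\epsilon$ all of them are good.

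\para{Splits.}
A committee will be assigned an increasing sequence of blocks $a_1<a_2<\cdots$ from one batch, possibly over several rounds. Its members verify these blocks and post the bits, and a missing bit is read as $0$. Each member thus posts a binary word. A word is \emph{heavy} if it is a prefix of the words of more than a fraction $1/(L+1)$ of the members. The committee \emph{splits at $a_j$} if there is a word $y$ of length $j-1$ such that both $y0$ and $y1$ are heavy. This is publicly known as soon as the bits for $a_j$ are posted.

\begin{lemma}\label{lem:split}
Every committee splits at no more than $L-1$ blocks. Suppose a good committee works only in its first $D$ rounds and does not split at $a_j$. Then $x_{a_j}$ can be computed from its posts and $x_{a_1},\dots,x_{a_{j-1}}$.
\end{lemma}
\begin{proof}
The heavy words form a binary tree. Different leaves are supported by disjoint sets of members, so the tree has at most $L$ leaves and at most $L-1$ vertices with two children. For the second claim, the true word $x_{a_1}\cdots x_{a_j}$ is heavy. Without a split, it is the only heavy one-bit extension of $x_{a_1}\cdots x_{a_{j-1}}$.
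\end{proof}

Call a block \emph{settled} once some committee has verified it without splitting at it.

\para{Processing a batch.}
Number the rounds of the batch $u=1,\dots,T$. Each unsettled block is either in the \emph{pool} or in one of several \emph{queues}. A block in a queue has a \emph{guard}, which is a committee whose most recently assigned block it is. Initially the whole batch is in the pool. Settled blocks are removed as soon as the posts of a round are seen. The positive integers $h_u$ are chosen in Section~\ref{sec:scal}. In round $u$ the following assignments are made.
\begin{enumerate}
\item \emph{Advance the queues.} For every nonempty queue $a_1<\dots<a_z$, move $a_1$ to the pool. For $j\ge2$, the old guard of $a_{j-1}$ verifies $a_j$ and becomes its new guard.
\item \emph{Reduce the pool, if $u<T$.} Divide the pool as evenly as possible into $h_u$ groups. For each $k_u$-subset of each group, a separate committee formed in this round verifies that subset. After the posts, the first $k_u-1$ unsettled blocks of each group stay in the pool (all of them, if there are fewer). The other unsettled blocks of all the groups form one new queue $W_u$. The guard of such a block is the committee that verified it together with the $k_u-1$ unsettled blocks immediately before it in its group.
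\item \emph{Finish, if $u=T$.} Every node verifies the whole pool. After the posts, it goes through the batch in increasing order and computes the bit of each settled block by Lemma~\ref{lem:split}.
\end{enumerate}
All assignments of a round depend only on the beacon and on posts of earlier rounds. The steps therefore run in parallel, and all honest nodes agree on them.

\subsection{Scalability and Finality-duration Analysis}

\begin{theorem}\label{thm:main}
For all $T$ and $D$, and every $Q\ge4L$, there is an $\epsilon$-secure system with finality-duration $T$ and throughput $\Omega(M^{\theta(T,D)})$. Each node posts $O(1)$ bits per round.
\end{theorem}

We first show that the queues empty in time, and then bound the work.

\subsubsection{Finality-duration}

\begin{lemma}\label{lem:queue}
In every execution, $W_u$ is empty at the end of round $u+w_u-1$. If all committees of the batch are good, every honest node outputs the correct bits at the end of round $T$.
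\end{lemma}
\begin{proof}
A block remains unsettled only if every committee that verified it split at it. The initial guards of $W_u$ are therefore distinct committees that have each split $k_u$ times. Step 1 keeps the guards distinct and moves each to a larger block. That block stays in the queue only if its new guard splits once more. So at the end of round $u+j$, the guard of any block in $W_u$ has split $k_u+j$ times. For $j=w_u-1$ this number is $L$, and Lemma~\ref{lem:split} shows that the queue is empty.

Since $w_u\le D$, every committee works only in its first $D$ rounds. Since $u+w_u-1\le T$, at the end of round $T$ every block is settled or in the pool. A node has verified the blocks in the pool itself. By Lemma~\ref{lem:split}, each settled block is determined by smaller blocks. Correctness follows by induction along the batch.
\end{proof}

\subsubsection{Scalability}\label{sec:scal}

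Up to $T$ batches are in progress at once. Of the $K$ committees formed in a round, we let the batch that is in its $u$-th round use at most $K_u=2^{-u}K$. These shares sum to at most $K$. Since $T\le T_0$ and $M$ is large, $K_u\ge\sqrt K\ge(4L)^L$. Define, backwards from $u=T$,
\[
n_T=2L,\qquad h_u=\Big\lfloor\frac{n_{u+1}}{2L}\Big\rfloor,\qquad n_u=\frac12K_u^{1/k_u}h_u^{1-1/k_u}.
\]
By induction, $n_u\ge2L$ and $h_u\ge1$. In particular $h_u\ge n_{u+1}/(4L)$.

\begin{lemma}\label{lem:work}
Let $s\le n_1$. In every execution, each batch stays within its share of committees, and each honest node makes at most $4L$ queries per round in total.
\end{lemma}
\begin{proof}
We claim that after Step 1 of round $u$ the pool has at most $n_u$ blocks. This holds for $u=1$. Step 2 of round $u$ leaves at most $(L-1)h_u$ blocks in the pool. By Lemma~\ref{lem:queue}, at most $L-1$ queues of the batch are nonempty, so the next Step 1 adds at most $L-1$ blocks. The total is at most $2Lh_u\le n_{u+1}$.

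Let the pool have $n\le n_u$ blocks in Step 2. If $n\ge h_u$, each group has at most $2n_u/h_u$ blocks, and the number of committees needed is at most $h_u(2n_u/h_u)^{k_u}=K_u$. If $n<h_u$, each group has at most one block. Then no committee is needed if $k_u\ge2$, and $n\le K_u$ committees are needed if $k_u=1$.

A node joins at most one committee per round. It makes at most $L$ queries for its newest committee, at most one for each committee from the previous $L-1$ rounds, and at most $n_T=2L$ for the one batch that is in Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T\le T_0$. By Lemmas~\ref{lem:queue} and~\ref{lem:work}, the system with $s=\lfloor n_1\rfloor$ is $\epsilon$-secure, and a node posts at most $4L$ bits per round. Put $z_u=\ln(K/n_u)$. Then $z_T\le\ln K$ and
\[
z_u\le u\ln2+\ln(8L)+\Big(1-\frac1{k_u}\Big)z_{u+1}.
\]
Since $1\le k_u\le L$, unrolling gives
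\[
z_1\le\delta_1\ln K+\sum_{u\ge1}\Big(1-\frac1L\Big)^{u-1}\big(u\ln2+\ln(8L)\big)=\delta_1\ln K+O(1).
\]
Hence $n_1=\Omega(K^{1-\delta_1})=\Omega(M^\theta)$.

If $T>T_0$, use the system for $T_0$. For that system $\delta_1\le(1-1/L)^{T_0-1}=O(1/\ln K)$, so its throughput is already $\Omega(M)$.
\end{proof}

\begin{corollary}\label{cor}
Fix $Q\ge4L$ and a sufficiently small constant $c>0$, and let $M\to\infty$. The least finality-duration of an $\epsilon$-secure system with throughput at least $cM$ is
\[
\frac{\ln\ln M}{\ln\big(1+\frac1{L-D}\big)}+O(1)\quad\text{if }D<L,\qquad\text{and}\qquad L\quad\text{if }D\ge L.
\]
The $O(1)$ term depends on $\gamma$, $Q$ and $c$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:imp}(b), this throughput requires $(1-\theta)\ln M$ to be bounded. By Theorem~\ref{thm:main}, it is attained once $(1-\theta)\ln M\le1$. If $D<L$, then \eqref{eq:theta} gives $1-\theta=\Theta\big((1+\frac1{L-D})^{-T}\big)$. If $D\ge L$, then $1-\theta$ is at least $1/(L-1)$ for $T<L$, and is $0$ for $T\ge L$.
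\end{proof}

\subsection{Removing the Beacon}

The beacon was used only to form committees. Nodes can instead choose their own committees one round in advance, provided that overfull committees are discarded as in Feige's protocol~\cite{feige}.

\begin{theorem}\label{thm:nobeacon}
Let $D\ge2$ and $Q\ge4L$. With broadcast and private coins alone, there is for every $T$ an $\epsilon$-secure system with finality-duration $T$ and throughput $\Omega(M^{\theta(T,D-1)})$. In particular, throughput $\Omega(M)$ is attained with $T=O(\log\log m)$.
\end{theorem}
\begin{proof}
Fix $\kappa\in(0,1)$ with $\gamma\frac{1-\kappa}{1+\kappa}>\frac1{L+1}$, and let $K'=\lfloor\gamma\kappa^2M/6\rfloor$. In round $t-1$, every node posts a uniformly random one of $K'$ bins. At most $K'/(1+\kappa)$ bins have more than $(1+\kappa)m/K'$ members. The first $K=\lfloor\kappa K'/(1+\kappa)\rfloor=\Theta(M)$ of the remaining bins are the committees of round $t$.

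At least $\gamma m$ nodes were neither corrupted nor ordered corrupted before round $t-1$. They choose their bins independently and remain honest through round $t+(D-1)-1$. By the Chernoff bound, a given bin receives fewer than $(1-\kappa)\gamma m/K'$ of them with probability at most $\exp(-\kappa^2\gamma m/(2K'))\le\epsilon^3$. Take a union bound over all bins in the at most $T_0$ rounds of a batch. With probability at least $1-\epsilon$, all its committees are good for delay $D-1$. The proof of Theorem~\ref{thm:main} does not need committees of equal size, and applies with $D-1$ in place of $D$.
\end{proof}

\subsection{Arbitrary Verification Capacity}

For $D=1$ there are no queues, and the reduction of the pool can be made independent of what is posted. This lets us dispense with broadcast and make full use of a large $Q$, at the cost of longer messages.

\begin{theorem}\label{thm:capacity}
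Let $D=1$, $Q\ge2L^2$ and $\beta=1-1/L$. For every $T$ there is an $\epsilon$-secure system, using the beacon, with finality-duration $T$ and throughput
\[
\Omega\big(Q\min\{M,(MQ^{L-1})^{1-\beta^{T-1}}\}\big).
\]
It remains secure if corrupt nodes can send different messages to different nodes.
\end{theorem}
\begin{proof}
Let $T\le T_0$, and keep the beacon committees and the shares $K_u$. Put $q=\lfloor Q/(2L^2)\rfloor$ and redefine
\[
n_T=q,\qquad h_u=\min\{n_{u+1},\lfloor K_u\rfloor\},\qquad g_u=\lfloor(K_u/h_u)^{1/L}\rfloor,\qquad n_u=qg_uh_u.
\]
Let $s=n_1$. We maintain the following invariant, provided that all committees are good. At the start of round $u$ the batch is divided in a fixed way into at most $n_u$ \emph{parts}, and every honest node can learn $x$ on any one part with at most $L-1$ queries. For $u=1$ the parts are single blocks.

In round $u<T$, arrange the parts into $h_u$ groups of $g_u$ \emph{bundles}, with at most $q$ parts in a bundle. For every group and every ordered $L$-tuple of its bundles, with repetition allowed, take a new committee. Its members learn $x$ on these bundles and send the result to all nodes. This uses $h_ug_u^L\le K_u$ committees, and each member makes at most $Lq(L-1)\le Q/2$ queries.

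A recipient calls a bit string on a group a \emph{candidate} if its restriction to every tuple was reported by more than a fraction $1/(L+1)$ of that tuple's committee. The true string is a candidate. Moreover, there are at most $L$ candidates. Indeed, any $L+1$ distinct strings are pairwise distinguished by some set of at most $L$ coordinates~\cite{bondy}: add coordinates one at a time, each separating two strings that still agree. These coordinates lie within one tuple, on which at most $L$ restrictions have enough support. The recipient can thus find the true string with at most $L-1$ queries, each at a block where two remaining candidates differ. The groups become the parts of round $u+1$, which restores the invariant.

In round $T$ every node learns all parts with at most $q(L-1)\le Q/2$ queries. The bound on the number of candidates does not depend on committees being good. So the query bounds hold in every execution, if a node without candidates uses the zero string.

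It remains to estimate $n_1$. Since $h_u\ge2^{-u-1}\min\{n_{u+1},K\}$ and $g_u\ge\frac12(K_u/h_u)^{1/L}$,
\[
n_u=\Omega\big(2^{-u}QM^{1/L}\min\{n_{u+1},M\}^{\beta}\big).
\]
Define $\nu_T=Q$ and $\nu_u=QM^{1/L}\min\{\nu_{u+1},M\}^\beta$. Backward induction gives
\[
\nu_u=Q\min\{M,(MQ^{L-1})^{1-\beta^{T-u}}\}.
\]
The numbers $z_u=\max\{0,\ln(\nu_u/n_u)\}$ satisfy $z_T=O(1)$ and $z_u\le O(u)+\beta z_{u+1}$. Hence $z_1=O(1)$ and $n_1=\Omega(\nu_1)$. For $T=T_0$ this is $\Omega(QM)$, which also covers all larger $T$.
\end{proof}

\section{Conclusion}
We have determined, up to constant factors, the trade-off between scalability and finality-duration for black-box verification under an adaptive dishonest majority. The result covers every corruption delay at fixed capacity $Q\ge4L$, and every capacity $Q\ge2L^2$ at delay one. The guarantee of full verification is compatible with throughput $\Theta(m/\log m)$. It costs $\Theta(\log\log m)$ rounds when corruption takes fewer than $\lfloor1/\gamma\rfloor$ rounds, and constantly many otherwise.

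Three cases remain open. Our lower bound needs $1/\gamma$ not to be an integer. For $D\ge2$ we do not know the exact dependence on a growing $Q$. We also do not know whether the round of delay lost in Theorem~\ref{thm:nobeacon} is necessary without a beacon.

\end{document}
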